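\documentclass[3p, authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}
\title{Testing Pareto-Optimality at Constant Distance with Logarithmically Many Polls\\ in Single-Peaked House Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a house market with $n$ agents whose strict preferences are single-peaked on a known axis, Pareto-optimality can be checked in linear time, and almost every agent has to be consulted \citep{beynier2020}. We ask how many agents must be polled if the allocation is either Pareto-optimal or $\eps$-far from it, meaning that at least $\eps n$ agents would have to change their preferences to make it Pareto-optimal. We give a randomized procedure, the \emph{Sonar}, which polls $\bigO(\eps^{-3}\log n)$ agents and finds a mutually beneficial swap in any $\eps$-far allocation with probability at least $2/3$. We also prove that, for $4/n\le\eps\le 2^{-15}$, every randomized procedure needs $\Omega(\eps^{-1}\log(\eps n))$ polls. For every sufficiently small constant $\eps$ the answer is therefore $\Theta(\log n)$. It rises to $\Theta(\sqrt n)$ if the agents to be polled must all be chosen in advance.
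\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Whoever manages an allocation of indivisible resources needs to know whether gains from trade are being left unused. The allocation is usually on record, but the preferences are private, and each agent who has to be contacted adds to the cost of finding out.

We consider this problem in the \emph{house markets} of \citet{shapley1974}, where each of $n$ agents holds one resource. With arbitrary strict preferences, an allocation is Pareto-optimal exactly when its envy graph is acyclic, which can be decided in quadratic time \citep{abraham2004}. More can be done when preferences are \emph{single-peaked} \citep{black1948}, as is natural for houses along a street or for time slots. In this domain every allocation that is not Pareto-optimal admits a mutually beneficial swap between two agents \citep{damamme2015,beynier2021}. Building on the Crawler of \citet{bade2019}, \citet{beynier2020} designed the Diver, which checks Pareto-optimality with linear time and communication. They also showed that an exact check must consult $n-1$ agents in the worst case, since any two agents left out might want to swap.

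That lower bound concerns allocations which are a single swap away from efficiency. It leaves open how many agents must be polled to expose a \emph{substantial} inefficiency. In the manner of property testing \citep{goldreich1998}, call an allocation $\eps$-far from Pareto-optimal if at least $\eps n$ agents would have to change their preferences to make it Pareto-optimal. In the single-peaked domain this is the same as admitting $\eps n$ disjoint beneficial swaps.

To our knowledge this question has not been studied, but three lines of work are close to it. With unrestricted preferences it contains the problem of testing whether a digraph is acyclic. \citet{czumaj2026} recently proved that, for every $\gamma>0$, there is a constant $\eps$ for which this takes $\Omega(n^{1-\gamma})$ out-neighbourhood queries, even with bounded degrees. With single-peaked preferences, swaps can be drawn as crossings between horizontal and vertical segments attached to a diagonal line, as in stick graphs \citep{chaplick2020}. The generic disjointness tester of \citet{czumaj2000} then gives $\bigO(\sqrt{n/\eps})$ polls, the best bound we can derive from earlier work. Finally, testing whether a list is sorted takes $\Theta(\log n)$ queries for constant $\eps$ \citep{ergun2000,fischer2004,belovs2018}. We borrow from \citet{ergun2000} the idea of sampling at geometrically spaced distances. The two problems nevertheless behave differently. Sortedness can be tested optimally without adaptivity, which fails here. Moreover, the logarithmic lower bounds just cited use far more than $n$ possible values, whereas an agent has only $n$ possible sets of resources to envy.

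In this note we assume strict preferences that are single-peaked on a known axis. We show that, for every constant $\eps\le2^{-15}$, the number of polls needed by a randomized procedure is $\Theta(\log n)$. We first prove that the square-root bound is optimal for non-adaptive procedures (Section~\ref{sec:sample}). We then present the Sonar, which uses $\bigO(\eps^{-3}\log n)$ polls, and prove a lower bound of $\Omega(\eps^{-1}\log(\eps n))$ for $4/n\le\eps\le2^{-15}$ (Section~\ref{sec:sonar}). Along the way we show that two rounds of polling suffice for $\bigO(\eps^{-2}\log^2 n)$ polls, and that a different adaptive procedure uses $\bigO(\eps^{-1}\log^3 n)$. When $\eps$ decreases with $n$, our bounds thus match up to a polylogarithmic factor in $n$.

\section{Preliminaries}
\label{sec:preliminaries}

There are $n$ agents $1,\dots,n$ and $n$ resources, placed on an axis $r_1\lhd\dots\lhd r_n$. The agents are numbered so that agent $i$ holds $r_i$ in the allocation $\pi^0$ under examination. Agent $i$ has a strict linear order $\succ_i$ over the resources. We assume that it is \emph{single-peaked}: for every $k$, her $k$ best resources are consecutive on the axis. The allocation is \emph{Pareto-optimal} if every other allocation makes some agent worse off. Logarithms are in base $2$.

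The \emph{envy set} of agent $i$ is $E_i=\{j: r_j\succ_i r_i\}$, and her \emph{reach} is $\ell_i=|E_i|$. She is \emph{content} if $\ell_i=0$. Otherwise, since $E_i$ and $E_i\cup\{i\}$ are both intervals, either $E_i=\{i+1,\dots,i+\ell_i\}$ and she \emph{looks right}, or $E_i=\{i-\ell_i,\dots,i-1\}$ and she \emph{looks left}. Each such set of agents arises from some single-peaked order. We fix one such order for every agent and every envy set, so that instances can be described by their envy sets.

Agents $i$ and $j$ are \emph{partners} if $j\in E_i$ and $i\in E_j$. If $i<j$, we then call $(i,j)$ a \emph{swap}, of \emph{length} $j-i$. We write $\nu$ for the largest number of pairwise disjoint swaps.

\begin{definition}
An instance is \emph{$\eps$-far} if every single-peaked profile for which $\pi^0$ is Pareto-optimal differs from the given profile in the preferences of at least $\eps n$ agents.
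\end{definition}

\begin{observation}
An instance is $\eps$-far if and only if $\nu\ge\eps n$.
\end{observation}

\begin{proof}
With single-peaked preferences, $\pi^0$ is Pareto-optimal if and only if there is no swap \citep{damamme2015,beynier2021}. The agents whose preferences are changed must therefore meet every swap. Conversely, making any such set of agents content removes all swaps. Each swap joins an agent who looks right to one who looks left, so the swaps form a bipartite graph. By K\H{o}nig's theorem, its smallest vertex cover has size $\nu$.
\end{proof}

A central entity knows the axis and $\pi^0$. It may \emph{poll} an agent, who then reports her preferences truthfully.

\begin{definition}
An \emph{$\eps$-tester} is a randomized polling procedure that accepts with probability at least $2/3$ if $\pi^0$ is Pareto-optimal, and rejects with probability at least $2/3$ if the instance is $\eps$-far. It is \emph{non-adaptive} if it chooses all the agents to be polled before seeing any answer.
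\end{definition}

Polls are counted in the worst case. Our lower bounds allow a polled agent to report her entire order. Our procedures need only her envy set, which takes $\lceil\log n\rceil$ bits. They reject only after finding a swap, so they never reject a Pareto-optimal allocation.

\begin{example}
\label{ex:first}
Let $n=8$, let agents $4$ and $8$ be content, and let
\begin{align*}
E_1&=\{2,\dots,7\}, & E_2&=\{3,4,5\}, & E_3&=\{4\},\\
E_5&=\{3,4\}, & E_6&=\{1,\dots,5\}, & E_7&=\{3,\dots,6\}.
\end{align*}
Six agents are envious, but $(1,6)$ is the only swap. Hence $\nu=1$.
\end{example}

One could instead measure inefficiency by the number of agents who gain in some Pareto improvement, but no sublinear test exists for that measure. Indeed, let $E_i=\{i+1\}$ for $i<n$ and $E_n=\emptyset$, so that there is no swap. If a single agent $j>n/2$ is changed to envy everyone on her left, then agents $1,\dots,j$ all gain from one trading cycle. Detecting such a change takes $\Omega(n)$ polls.

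\section{The random sample}
\label{sec:sample}

The simplest tester polls a random set of agents and looks for a swap among them, as in \citet{czumaj2000}. We show that no non-adaptive tester does better. The lower bound hides a centre of symmetry, a device used for palindromes by \citet{alon2001}.

\begin{proposition}
\label{prop:nonadaptive}
For $1/n\le\eps\le1/16$, the optimal number of polls of a non-adaptive $\eps$-tester is $\Theta(\sqrt{n/\eps})$.
\end{proposition}

\begin{proof}
Select each agent independently with probability $p=\min\{1,\sqrt{2/(\eps n)}\}$, and poll the selected agents unless there are more than $6pn$ of them. If $\nu\ge\eps n$, no swap is found with probability at most $e^{-2}+1/6<1/3$.

For the lower bound, let $N=\lfloor n/3\rfloor$ and $m=2\lceil\eps n\rceil\le N$. Choose $c\in\{N+1,\dots,2N\}$ and an $m$-element set $X\subseteq\{1,\dots,N\}$ uniformly and independently. Give each $x\in X$ two bits. If the first is $1$, agent $c-x$ looks right with reach $2x$. If the second is $1$, agent $c+x$ looks left with reach $2x$. All other agents are content. A swap $(c-x,c+y)$ requires $x+y\le2\min\{x,y\}$, that is, $x=y$.

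In one distribution the pairs of bits are independent and uniform on $\{01,10\}$, and there is no swap. In a second distribution they are independent and uniform on $\{00,11\}$, and $\nu\ge m/2\ge\eps n$ with probability at least $1/2$. Reduce the error of a given tester to $1/8$ by a constant number of repetitions, and let $T$ be the resulting number of polls. Its rejection probabilities under the two distributions differ by at least $\frac12\cdot\frac78-\frac18=\frac5{16}$.

The answers have the same law in both cases unless both $c-x$ and $c+x$ are polled for some $x\in X$. A fixed pair of agents has this form with probability at most $m/N^2$. Hence $T^2m/(2N^2)\ge5/16$, which gives $T=\Omega(\sqrt{n/\eps})$.
\end{proof}

\section{Testing Pareto-optimality with few polls: the Sonar}
\label{sec:sonar}

An adaptive tester can poll one agent and then search her envy set for a partner. It faces two unknowns. Her partners may be concentrated within any of $\log n$ distance scales from the far end of that set, and at the right scale they may form only about a $1/\log n$ fraction of the agents. Allowing for both difficulties at once costs $\log^2n$ polls. The Sonar saves a logarithmic factor by letting the instance decide how long to stay at each scale.

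For the upper bounds we assume that $n\ge2$ is a power of two, and we write $\lambda=\log n$. This can be arranged by appending content agents, which at most halves $\eps$. Integers outside $\{1,\dots,n\}$ are also treated as content agents. A \emph{dyadic block} is a subset of $\{1,\dots,n\}$ of the form $\{au+1,\dots,(a+1)u\}$, where $a$ is an integer and $u$ is a power of two.

Let $v$ be an agent who is not content, and let $u_v$ be the largest power of two not exceeding $\ell_v$. For each \emph{scale} $d\in\{u_v,u_v/2,\dots,1\}$, let $F_d(v)$ consist of the $\min\{2d,\ell_v\}$ members of $E_v$ farthest from $v$. Let
\[
W_d(v)=\{y:\ |y-v|<3d,\ \ \ell_v-d/2<\ell_y\le\ell_v\},
\qquad w_d(v)=|W_d(v)|+d/\lambda .
\]
Thus $W_d(v)$ consists of the nearby agents whose reach equals that of $v$ or is slightly smaller. It always contains $v$.

A \emph{run} of the Sonar picks a random agent $v$ and goes through her scales in decreasing order. At scale $d$ it repeats the following \emph{trial}.
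\begin{enumerate}
\item Poll a random member of $F_d(v)$, and stop if she is a partner of $v$.
\item Poll a random agent near $v$. Move to the next scale if she belongs to $W_d(v)$, or if a coin with bias $1/\lambda$ shows heads.
\end{enumerate}
The search is therefore longest at the scales where agents resembling $v$ are rare. Algorithm~\ref{algo:sonar} gives the details, with $K=40000$; we have not optimized the constants. The Sonar performs $\lceil K/\eps^2\rceil$ independent runs and rejects if one of them finds a swap.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Polling access to a single-peaked instance, and $\eps\in(0,1)$}
\KwOut{Two partners, or ``none found''}
poll a uniformly random agent $v$\;
\lIf{$v$ is content}{\Return ``none found''}
\For{$d=u_v,u_v/2,\dots,1$}{
  \Repeat{$y\in W_d(v)$ or the coin shows heads}{
    \lIf{$\lceil K\lambda/\eps\rceil$ trials have been made in this run}{\Return ``none found''}
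    poll a uniformly random $x\in F_d(v)$\;
    \lIf{$v\in E_x$}{\Return $\{v,x\}$}
    poll a uniformly random integer $y$ with $|y-v|<3d$\;
    toss a coin that shows heads with probability $1/\lambda$\;
  }
}
\Return ``none found''\;
\caption{One run of the Sonar}
\label{algo:sonar}
\end{algorithm}

\begin{example}
In Example~\ref{ex:first}, suppose that $v=6$, so that $\ell_v=5$ and $u_v=4$. At scale $4$ the run samples from $F_4(6)=\{1,\dots,5\}$, and $W_4(6)=\{6,7\}$. At the next two scales it samples from $F_2(6)=\{1,\dots,4\}$ and $F_1(6)=\{1,2\}$, and $W_2(6)=W_1(6)=\{6\}$. Each trial at the last scale finds the swap $(1,6)$ with probability $1/2$.
\end{example}

The analysis follows a well-chosen family of swaps, which the procedure does not need to know. Two swaps $(i,j)$ and $(i',j')$ \emph{cross} if $i<i'<j<j'$, and they are \emph{nested} if $i<i'<j'<j$, possibly after exchanging their roles.

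\begin{lemma}
\label{lem:noncrossing}
There is a family $M$ of at least $\nu/2$ disjoint swaps, no two of which cross.
\end{lemma}

\begin{proof}
Scan the swaps by increasing length, and keep each one that is disjoint from those already kept. The result is a maximal matching, so it has at least $\nu/2$ members. Suppose that it contains $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. Then $j\in E_{i'}$ and $i'\in E_j$, so $(i',j)$ is a swap. It is shorter than both, so its two agents were still free when it was scanned. It would have been kept, a contradiction.
\end{proof}

Fix such a family $M$. The \emph{leader} $v(e)$ of a swap $e\in M$ is its agent of smaller reach, with ties broken arbitrarily. The other agent is its \emph{follower}. We write $t(e)$ for the length of $e$, and we set $\ell(e)=\ell_{v(e)}$ and $u(e)=u_{v(e)}$. Thus $1\le t(e)\le\ell(e)<2u(e)$.

Call $e$ \emph{short} if its two agents lie in the same dyadic block of size $u(e)$, and \emph{long} otherwise. We now define the scale $d(e)$ at which we expect the leader to find a partner. If $e$ is short, let $d(e)=u(e)$. If $e$ is long, let $d(e)$ be the largest power of two not exceeding $\ell(e)-t(e)+1$. In both cases
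\begin{equation}
\label{eq:slack}
d(e)\le u(e)\qquad\text{and}\qquad \ell(e)-t(e)+1<2d(e).
\end{equation}
Let $P(e)$ be the set of partners of $v(e)$ in $F_{d(e)}(v(e))$. For $\delta>0$, call $e$ \emph{$\delta$-good} if
\[
|P(e)|\ge\delta\, w_{d(e)}(v(e)),
\]
and \emph{$\delta$-bad} otherwise. A run started at the leader of a good swap has a fair chance of finding a partner before it leaves scale $d(e)$. The next lemma shows that bad swaps are few. Its proof uses the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}
\label{lem:good}
At most $94\delta n$ swaps of $M$ are $\delta$-bad.
\end{lemma}

\begin{proof}
Fix a power of two $u\le n/2$ and a dyadic block $B$ of size $u$. Consider the swaps $e\in M$ with $u(e)=u$ whose leader lies in $B$ and looks right; leaders who look left are handled symmetrically. Let $Y_B$ be the set of agents $y$ with $u/2<\ell_y<2u$ who are at distance less than $3u$ from $B$. For every swap under consideration, $W_{d(e)}(v(e))\subseteq Y_B$.

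List the short swaps so that their leaders are $v_1>v_2>\cdots$. The followers of the first $k$ of them lie in $B$, are to the right of $v_k$, and look left. They have reach at least $u$, as does $v_k$, so all of them are partners of $v_k$. Since $F_u(v_k)=E_{v_k}$, the $k$-th swap has $|P(e)|\ge k$. It can be bad only if $k<\delta(|Y_B|+u/\lambda)$. This bounds the number of bad short swaps.

The long swaps have their leaders in $B$ and their followers to the right of $B$. As they do not cross, they are pairwise nested. For each of them let $I(e)=\{t(e),\dots,\ell(e)\}$. Suppose that $e=(i,j)$ and $e'=(i',j')$ are such swaps, possibly equal, with $t(e')\in I(e)$. Then $i'\le i<j\le j'$, so $i\in E_{j'}$. Also $j'-i\le t(e')\le\ell(e)$, so $j'\in E_i$. Since $j'\ge j$, agent $j'$ is among the $\ell(e)-t(e)+1$ farthest members of $E_i$, and \eqref{eq:slack} gives $j'\in P(e)$. Therefore
\[
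|P(e)|\ge\big|\{e' : t(e')\in I(e)\}\big|,
\]
where $e'$ ranges over the long swaps under consideration.

Define a measure $\omega$ on $\{1,\dots,2u\}$ by $\omega(\{k\})=|\{y\in Y_B:\ell_y=k\}|+1/\lambda$. For a long swap we have $d(e)\le|I(e)|$. Hence the reach of every member of $W_{d(e)}(v(e))$ lies in $I(e)$, and $w_{d(e)}(v(e))\le\omega(I(e))$. Every bad long swap thus satisfies
\begin{equation}
\label{eq:bad}
\big|\{e' : t(e')\in I(e)\}\big|<\delta\,\omega(I(e)).
\end{equation}
Among the intervals $I(e)$ of the bad long swaps, choose a minimal subfamily with the same union. No integer lies in three of the chosen intervals, because among three intervals with a common point, one is contained in the union of the other two. The union contains $t(e)$ for every bad long swap $e$. Summing \eqref{eq:bad} over the chosen intervals shows that there are at most $2\delta(|Y_B|+2u/\lambda)$ bad long swaps.

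Counting both directions, $B$ accounts for at most $2\delta(3|Y_B|+5|B|/\lambda)$ bad swaps. An agent belongs to $Y_B$ for at most two sizes $u$, and for at most seven blocks of each size, so $\sum_B|Y_B|\le14n$. There are $\lambda$ sizes, so $\sum_B|B|=\lambda n$. The total is at most $2\delta(42n+5n)=94\delta n$.
\end{proof}

It remains to bound the time needed to get through scale $d(e)$. Up to a constant factor, its expectation is at most
\[
c(e)=\sum_{d(e)\le d\le u(e)}\frac{d}{w_d(v(e))},
\]
where $d$ ranges over powers of two. A single term can be almost $\lambda$. We show that the whole sum is $\bigO(\lambda)$ per agent of the market. The charging scheme is inspired by backwards analysis \citep{seidel1993}.

\begin{lemma}
\label{lem:cost}
$\sum_{e\in M}c(e)\le326\,n\lambda$.
\end{lemma}

\begin{proof}
The terms of the double sum are indexed by pairs $(e,d)$. Since $w_d(v(e))\ge1$, there is a power of two $q\ge1$ with $q\le w_d(v(e))<2q$. We call $q$ the \emph{weight} of the term and set $D=2q\lambda$. The term is at most $d/q$. By the definition of $w_d$ and by \eqref{eq:slack},
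\begin{equation}
\label{eq:term}
|W_d(v(e))|<2q,\qquad d<D,\qquad 0\le\ell(e)-t(e)<2d.
\end{equation}

Consider first the terms with $t(e)<D$. For these, $\ell(e)<3D=6q\lambda$, so $d/q<6\lambda d/\ell(e)$. The scales of a given swap add up to less than $2\ell(e)$. These terms therefore contribute at most $12\lambda$ per swap, and at most $6n\lambda$ in all.

The other terms have $2q\le D\le t(e)<n$, so they have at most $\lambda$ different weights. It suffices to show that those of a fixed weight $q$ contribute at most $320n$.

Cut $\{1,\dots,n\}$ into $N=\lceil n/D\rceil\le2n/D$ segments of $D$ consecutive agents, the last one possibly shorter. Each of the swaps concerned joins two different segments. Since no two swaps cross, the pairs of segments that are joined form an outerplanar graph, which has at most $2N\le4n/D$ edges. Group the terms according to the pair of segments and the direction in which the leader looks. There are at most $8n/D$ groups, and we show that each contributes at most $40D$.

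The swaps of one group are pairwise nested, and their lengths differ by less than $2D$. Associate with each term of the group the real interval
\[
J(e,d)=\big(\ell(e)-d/2,\ \ell(e)-d/4\big].
\]
By \eqref{eq:term}, all these intervals lie in a common interval of length $5D$. We claim that every real number $\xi$ belongs to fewer than $2q$ of them.

The intervals of a single swap are disjoint, so the terms whose intervals contain $\xi$ have distinct leaders. Among these terms choose $(e,d)$ with $\ell(e)$ largest, and let $(e',d')$ be any of them. Then
\[
\ell(e)-d/2<\xi<\ell(e')\le\ell(e).
\]
Moreover $d'/4\le\ell(e')-\xi<d/2$. As $d$ and $d'$ are powers of two, this gives $d'\le d$. By \eqref{eq:term}, both $t(e)$ and $t(e')$ then lie in $(\ell(e)-5d/2,\,\ell(e)]$. The two swaps are equal or nested, and their leaders are on the same side, so
\[
|v(e')-v(e)|\le|t(e')-t(e)|<3d.
\]
Hence $v(e')\in W_d(v(e))$. This set has fewer than $2q$ members, which proves the claim.

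Adding up the lengths of the intervals in the group gives $\sum d/4\le2q\cdot5D$, that is, $\sum d/q\le40D$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $\eps\in(0,1)$, the Sonar makes $\bigO(\eps^{-3}\log n)$ polls, and it finds a swap with probability at least $2/3$ in every $\eps$-far single-peaked instance. In particular, it is an $\eps$-tester.
\end{theorem}

\begin{proof}
There are $\bigO(\eps^{-2})$ runs of $\bigO(\lambda/\eps)$ polls each. Suppose that $\nu\ge\eps n$, so that $|M|\ge\eps n/2$, and let $\delta=\eps/800$. By Lemma~\ref{lem:good}, at most $\eps n/8$ swaps of $M$ are $\delta$-bad. By Lemma~\ref{lem:cost}, at most $\eps n/8$ of them have $c(e)>2608\lambda/\eps$. At least $\eps n/4$ swaps remain. Let $e$ be one of them, and consider a run that starts at $v=v(e)$.

Let $p_d$ be the probability that $y\in W_d(v)$ or the coin shows heads, in a trial at scale $d$. It lies between the maximum and the sum of $|W_d(v)|/(6d-1)$ and $1/\lambda$. Hence
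\[
\frac{w_d(v)}{7d}\le p_d\le\frac{w_d(v)}{d}.
\]
For the analysis, modify the run so that it ignores the limit on trials, ignores partners found at scales above $d(e)$, and stops when scale $d(e)$ ends. Let $Z$ be its number of trials, and let $A$ be the event that scale $d(e)$ ends with the discovery of a partner.

We have $\mathbb E[Z]\le\sum_{d\ge d(e)}1/p_d\le7c(e)$. So with probability at least $1/2$, $Z\le14c(e)\le K\lambda/\eps$. Since $e$ is $\delta$-good, a trial at scale $d(e)$ finds a partner with probability $p'\ge|P(e)|/(2d(e))\ge\delta p_{d(e)}/2$. Therefore
\[
\Pr[A]\ge\frac{p'}{p'+p_{d(e)}}\ge\frac\delta3 .
\]
The trials at a given scale are independent and identically distributed, so the way in which the scale ends is independent of its duration. It is also independent of the earlier scales. Thus $A$ is independent of $Z$, and with probability at least $\delta/6$ both $A$ and $Z\le K\lambda/\eps$ hold. In that case the unmodified run returns a swap, possibly at an earlier scale.

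A run therefore succeeds with probability at least $(\eps/4)(\delta/6)=\eps^2/19200$. All runs fail with probability at most $e^{-K/19200}<1/3$.
\end{proof}

For constant $\eps$, the agents send $\bigO(\log^2n)$ bits in total. The Sonar works sequentially, but Lemma~\ref{lem:good} shows that a single step of adaptivity already gives an exponential improvement on Proposition~\ref{prop:nonadaptive}. A \emph{round} is a set of polls made simultaneously.

\begin{proposition}
\label{prop:tworounds}
For every $\eps\in(0,1)$, there is an $\eps$-tester that makes $\bigO(\eps^{-2}\log^2n)$ polls in two rounds.
\end{proposition}

\begin{proof}
Let $\delta=\eps/800$. First poll $\lceil8/\eps\rceil$ random agents. Then, for each of these agents $v$ who is not content and each of her scales $d$, poll $\lceil4\lambda/\delta\rceil$ random members of $F_d(v)$. Reject if a swap is found.

If the instance is $\eps$-far, at least $\eps n/4$ agents lead a $\delta$-good swap. The first round misses all of them with probability at most $e^{-2}$. For a good swap $e$, a random member of $F_{d(e)}(v(e))$ is a partner of $v(e)$ with probability at least $\delta/(2\lambda)$. The second round therefore fails with probability at most $e^{-2}$, and $2e^{-2}<1/3$.
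\end{proof}

When $\eps$ is very small, a different stopping rule is preferable.

\begin{proposition}
\label{prop:smalleps}
For every $\eps\in(0,1)$, there is an $\eps$-tester that makes $\bigO(\eps^{-1}\log^3n)$ polls.
\end{proposition}

\begin{proof}
As in a segment tree, split each envy set into its maximal dyadic blocks. We call these its \emph{pieces}; there are at most $2\lambda$ of them. For an agent $v$ who looks right and a dyadic block $B\ni v$, let $A_B(v)$ be the set of agents $y\in B$ who look right and have $\max E_y\ge\max E_v$. Define $A_B(v)$ symmetrically if $v$ looks left.

A run polls a random agent $v$ and stops if she is content. Otherwise it makes trials. Each trial polls a random agent from every piece of $E_v$ and, independently, a random agent from every dyadic block containing $v$. The run stops when it finds a partner of $v$, or when every block $B\ni v$ has produced a sample in $A_B(v)$ at least once.

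The expected number of trials is at most $\sum_{B\ni v}|B|/|A_B(v)|$. Order the agents of $B$ who look in a given direction by how far their envy sets extend in that direction, farthest first. The $k$-th of them has $|A_B(v)|\ge k$. Summed over $v\in B$, the terms for $B$ thus total $\bigO(|B|\lambda)$. Averaged over $v$, a run makes $\bigO(\lambda^2)$ trials and $\bigO(\lambda^3)$ polls in expectation.

Now let $(i,j)$ be a swap. Let $B$ be the piece of $E_j$ containing $i$, and let $B'$ be the piece of $E_i$ containing $j$. All members of $A_B(i)$ are partners of $j$, and all members of $A_{B'}(j)$ are partners of $i$. By symmetry, assume that $|A_B(i)|/|B|\le|A_{B'}(j)|/|B'|$. With probability at least $1/2$, a run started at $i$ draws a partner from $B'$ no later than it draws a member of $A_B(i)$ from $B$, and so it succeeds.

A run therefore succeeds with probability at least $\nu/(2n)$. Perform $\lceil4/\eps\rceil$ runs, and abort if the total number of polls exceeds six times the bound on its expectation. On an $\eps$-far instance, the failure probability is at most $e^{-2}+1/6<1/3$.
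\end{proof}

\medskip

We finally show that the Sonar is optimal for small constant $\eps$. Following \citet{yao1977}, we construct two distributions that are hard to tell apart. The idea is to spread the swaps over logarithmically many lengths, so that the agents involved at any one length are rare. We must also ensure that agents of different lengths are never partners, and that this precaution gives little information away. From now on $n$ is arbitrary.

\begin{theorem}
\label{thm:lower}
For $4/n\le\eps\le2^{-15}$, every $\eps$-tester for the single-peaked domain makes $\Omega(\eps^{-1}\log(\eps n))$ polls. This holds even if the tester is adaptive and may reject without finding a swap.
\end{theorem}

\begin{proof}
Let $n'$ be the largest power of two not exceeding $n$. Agents beyond $n'$ will be content. Set $\eta=2^{-13}$ and $k=\lfloor\frac12\log(\eps n)\rfloor\ge1$. Let $h$ be the largest integer with $2^h\le\eta k/(2\eps)$, and let $p=2^{-h}/16$. Since $\eps\le\eta/4$, we have $2^h>k$, so $h\ge1$ and $kp\le1/16$. Since $k\le2^k\le\sqrt{\eps n}$, we also have $2^{k+h}\le\eta n/2\le n'$.

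\smallskip
\emph{The two distributions.}
A \emph{district} is a dyadic block of $\{1,\dots,n'\}$ of size $n'/2^j$ with $0\le j<k$. Cut every district into $2^h$ intervals of equal size, its \emph{cells}. Mark each cell of each district independently with probability $p$. A district $V$ is \emph{clean} if it meets no marked cell of a larger district. Every agent lies in a marked cell of at most one clean district.

Each district also receives two bits, one for each of its halves. Suppose that agent $i$ lies in a marked cell of a clean district $V$, and that the bit of her half is $1$. If she is in the left half, she envies exactly the agents of $V$ on her right. If she is in the right half, she envies exactly the agents of $V$ on her left. All other agents are content.

The pairs of bits are independent of each other and of the marks. Under the distribution $\mathcal Y$ they are uniform on $\{01,10\}$, and under the distribution $\mathcal N$ they are uniform on $\{00,11\}$.

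Suppose that $i$ and $j$ are partners, lying in marked cells of the clean districts $V$ and $V'$ respectively. Then $j\in V$ and $i\in V'$. Each of the two districts meets a marked cell of the other, so neither is larger, and $V=V'$. As $i$ and $j$ look in opposite directions, both bits of $V$ are $1$. Consequently $\pi^0$ is always Pareto-optimal under $\mathcal Y$.

\smallskip
\emph{The distance under $\mathcal N$.}
If a district contains $V$ and is $2^g$ times larger, at most $1+2^{h-g}$ of its cells meet $V$. So $V$ fails to be clean with probability at most $kp+2^hp\le1/8$. Each half of $V$ contains a marked cell of $V$ with probability at least $1-e^{-1/32}\ge1/33$. Call $V$ \emph{rich} if it is clean, has a marked cell in each half, and has both bits equal to $1$. By independence, this has probability at least $\frac78\cdot\frac1{33^2}\cdot\frac12\ge2\eta$.

A rich district supplies $2^{-h}|V|$ disjoint swaps, and different districts use different agents. Hence $\nu\ge X$, where $X=2^{-h}\sum_{V\text{ rich}}|V|$. We always have $X\le X_0:=2^{-h}kn'$, while $\mathbb E[X]\ge2\eta X_0$. So with probability at least $\eta$ we have $X\ge\eta X_0\ge\eps n$, and the instance is $\eps$-far.

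Reduce the error of a given tester to $\eta/4$ by a constant number of repetitions, and let $T$ be the resulting number of polls. It rejects with probability at most $\eta/4$ under $\mathcal Y$, and at least $3\eta/4$ under $\mathcal N$. By fixing its random choices we obtain a deterministic procedure with at most $T$ polls whose two rejection probabilities differ by at least $\eta/2$. We will show that they differ by at most $2pT$. This gives $T\ge4\eta2^h=\Omega(k/\eps)$, as required.

\smallskip
\emph{Answering a poll.}
When an agent $x\le n'$ is polled, we disclose more than her answer. Let $V_1\subset\dots\subset V_k$ be the districts containing $x$, and start with $S=\{x\}$. For $j=1,\dots,k$ in turn:
\begin{enumerate}
\item disclose, for each cell of $V_j$ that meets $S$, whether it is marked;
\item if a cell disclosed for the first time in this step is marked, say that the poll \emph{hits} $V_j$, and replace $S$ by $V_j$.
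\end{enumerate}
Finally, if $x$ lies in a marked cell of a clean district, disclose the bit of her half of that district.

Once a poll has hit $V_j$, the set $S$ contains $V_j$ for the rest of that poll. All cells of larger districts that meet $V_j$ are therefore disclosed. Hence, after each poll, it is known which of the districts hit so far are clean. All cells containing $x$ are disclosed, and any district with a disclosed marked cell has been hit. The disclosed information thus determines the answer of $x$.

Each decision to disclose a mark or a bit depends only on what has already been disclosed. So at every moment the undisclosed cells are still marked independently with probability $p$. Condition on the history before a poll, and let $\rho_j$ be the probability that this poll hits $V_j$. At step $j$, either $S=\{x\}$ and one cell is examined, or $S=V_i$ for some $i<j$ that this poll has hit, and at most $1+2^{h-(j-i)}$ cells are examined. Therefore
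\[
\rho_j\le p+\frac1{16}\sum_{i<j}2^{i-j}\rho_i ,
\]
and by induction $\rho_j\le2p$ for all $j$.

\smallskip
\emph{Collisions.}
Call a poll a \emph{collision} if it hits a clean district that an earlier poll has hit. Given the history, let $V_j$ be the smallest district containing $x$ that is clean and has been hit before. If there is none, the poll cannot be a collision. Otherwise, after step $j$ we have $S\subseteq V_j$. Since $V_j$ is clean, no marked cell of a larger district meets $S$, so $S$ no longer changes and no larger district is hit. The poll is thus a collision only if it hits $V_j$, which has probability at most $2p$. Under either distribution, some poll is a collision with probability at most $2pT$.

At step $j$ of a poll, the cells examined all lie in the half of $V_j$ that contains $x$. The bit of a half is disclosed only if the district is clean and one of its marked cells in that half has been disclosed. So without a collision, at most one bit of each district is disclosed.

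Now couple $\mathcal Y$ and $\mathcal N$ by using the same marks and, in each district, the same fair coin for whichever bit is disclosed first. The two executions coincide unless a collision occurs. Their rejection probabilities therefore differ by at most $2pT$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the optimal number of polls in the single-peaked domain is $\Theta(\log n)$ for every fixed $\eps\le2^{-15}$. At the other extreme, $\eps=4/n$, Theorem~\ref{thm:lower} gives $\Omega(n)$, the order of the bound of \citet{beynier2020} for exact checking.

\section{Future work}
\label{sec:conclusion}

We have not determined the exact joint dependence on $n$ and $\eps$. It is natural to ask whether $\bigO(\eps^{-1}\log(\eps n))$ polls suffice throughout the range of Theorem~\ref{thm:lower}. A second question concerns rounds. For small constant $\eps$, one round requires $\Theta(\sqrt n)$ polls and two rounds need only $\bigO(\log^2n)$, but we do not know whether a bounded number of rounds can reach $\bigO(\log n)$. Finally, the Sonar detects inefficiency without measuring it. It would be useful to know whether polylogarithmically many polls suffice to estimate $\nu/n$ up to any fixed additive error.

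\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2004)]{abraham2004}
Abraham, D.J., Cechl\'arov\'a, K., Manlove, D.F., Mehlhorn, K., 2004. Pareto optimality in house allocation problems. In: Proceedings of ISAAC 2004.

\bibitem[Alon et~al.(2001)]{alon2001}
Alon, N., Krivelevich, M., Newman, I., Szegedy, M., 2001. Regular languages are testable with a constant number of queries. SIAM Journal on Computing 30(6).

\bibitem[Bade(2019)]{bade2019}
Bade, S., 2019. Matching with single-peaked preferences. Journal of Economic Theory 180.

\bibitem[Belovs(2018)]{belovs2018}
Belovs, A., 2018. Adaptive lower bound for testing monotonicity on the line. In: Proceedings of APPROX/RANDOM 2018.

\bibitem[Beynier et~al.(2020)]{beynier2020}
Beynier, A., Maudet, N., Rey, S., Shams, P., 2020. An optimal procedure to check Pareto-optimality in house markets with single-peaked preferences. arXiv:2002.11660.

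\bibitem[Beynier et~al.(2021)]{beynier2021}
Beynier, A., Maudet, N., Rey, S., Shams, P., 2021. Swap dynamics in single-peaked housing markets. Autonomous Agents and Multi-Agent Systems 35(2), article 20.

\bibitem[Black(1948)]{black1948}
Black, D., 1948. On the rationale of group decision-making. Journal of Political Economy 56(1).

\bibitem[Chaplick et~al.(2020)]{chaplick2020}
Chaplick, S., Kindermann, P., L\"offler, A., Thiele, F., Wolff, A., Zaft, A., Zink, J., 2020. Recognizing stick graphs with and without length constraints. Journal of Graph Algorithms and Applications 24(4), 657--681.

\bibitem[Czumaj et~al.(2026)]{czumaj2026}
Czumaj, A., Peng, P., Wang, Y., 2026. Near-linear lower bounds for testing directed acyclicity. arXiv:2611.04901.

\bibitem[Czumaj et~al.(2000)]{czumaj2000}
Czumaj, A., Sohler, C., Ziegler, M., 2000. Property testing in computational geometry. In: Proceedings of ESA 2000.

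\bibitem[Damamme et~al.(2015)]{damamme2015}
Damamme, A., Beynier, A., Chevaleyre, Y., Maudet, N., 2015. The power of swap deals in distributed resource allocation. In: Proceedings of AAMAS 2015.

\bibitem[Erg\"un et~al.(2000)]{ergun2000}
Erg\"un, F., Kannan, S., Kumar, R., Rubinfeld, R., Viswanathan, M., 2000. Spot-checkers. Journal of Computer and System Sciences 60(3).

\bibitem[Fischer(2004)]{fischer2004}
Fischer, E., 2004. On the strength of comparisons in property testing. Information and Computation 189(1).

\bibitem[Goldreich et~al.(1998)]{goldreich1998}
Goldreich, O., Goldwasser, S., Ron, D., 1998. Property testing and its connection to learning and approximation. Journal of the ACM 45(4).

\bibitem[Seidel(1993)]{seidel1993}
Seidel, R., 1993. Backwards analysis of randomized geometric algorithms. In: Pach, J. (Ed.), New Trends in Discrete and Computational Geometry. Springer.

\bibitem[Shapley and Scarf(1974)]{shapley1974}
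Shapley, L., Scarf, H., 1974. On cores and indivisibility. Journal of Mathematical Economics 1(1).

\bibitem[Yao(1977)]{yao1977}
Yao, A.C., 1977. Probabilistic computations: toward a unified measure of complexity. In: Proceedings of FOCS 1977.

\end{thebibliography}

\end{document}
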